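# A Short Proof of the Nash Bound for Partially Observable Mean Field Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially observable mean field Q-learning replaces the mean action of a population by an average of Dirichlet samples. Ganapathi Subramanian, Taylor, Crowley and Poupart state that its Q-values end up within $2D$ of the Nash Q-value with probability at least $\delta^{L-1}$. We give a short proof of this bound that uses neither their intermediate results nor any earlier convergence theorem for Q-learning. The statement is false under its three listed assumptions alone, as we show by example, so we prove it under the premises on which the original proof relies. Under those premises the error tends to zero with probability one, for any number of samples. We also bound the error when the Dirichlet mean is biased.

## 1 Introduction

The joint action space of a multi-agent system grows exponentially with the number of agents. Mean field Q-learning (MFQ) [2] avoids this growth by letting each agent respond to the average action of the others. Ganapathi Subramanian et al. [1] introduced a partially observable version (POMFQ), in which that average is estimated from a Dirichlet belief. Their main result, Theorem 4 of [1], bounds the limiting distance between the POMFQ estimate and the Nash Q-value.

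Their proof extends an argument of Tsitsiklis [4] for monotone maps. It uses two enveloping sequences, four lemmas and an induction over time intervals. It then applies Hoeffding's inequality and imports the convergence of MFQ from Yang et al. [2].

This paper replaces that chain by two observations. First, a change of variable removes the noise from the update, after which one inequality between upper limits bounds the error. Second, the Dirichlet belief accumulates counts, so its sampling error vanishes.

We do not prove the statement of [1] with only its listed assumptions, because that statement is false. The proof in [1] also relies on four premises:

- the learning rates satisfy the usual summability conditions;
- the backups are greedy in the limit;
- the MFQ backup approaches the equilibrium value;
- the Dirichlet mean agrees in the limit with the true mean action.

We state these premises explicitly and relax the last one.

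Our contributions are (1) a short, self-contained proof of the $2D$ bound under these premises, (2) a stronger conclusion that holds with probability one, and (3) examples showing that the last two premises cannot simply be omitted. Complete proofs of the four theorems are in Appendix A.

## 2 Background Concepts

**Stochastic games.** There are $N\ge2$ indistinguishable agents, a finite state set $S$, a set $A$ of $L$ actions, and a discount factor $\gamma\in[0,1)$. We fix a central agent and drop its index. Actions are one-hot vectors. The mean action $\bar a$ of the other $N-1$ agents ranges over a finite set $G$.

Since agents are indistinguishable, the expected reward $r(s,a,\bar a)$ and the transition law $p(\cdot\mid s,a,\bar a)$ depend on the joint action $\boldsymbol a$ only through $(a,\bar a)$. As in the analysis in [1], the global state and all actions are visible. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and "w.p.1" for "with probability one".

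**Nash Q-learning.** Let $\pi_*$ be a stationary Nash equilibrium, with value $v^*$ for the central agent. The Nash Q-value [3] is

$$Q^*(s,\boldsymbol a)=Q^*(s,a,\bar a)=r(s,a,\bar a)+\gamma\sum_{s'}p(s'\mid s,a,\bar a)\,v^*(s').\tag{1}$$

The agents' Q-tables at a state $s$ define a one-shot *stage game*. In the stage game $Q^*(s)$, the profile $\pi_*(s)$ pays the central agent $v^*(s)$. An equilibrium of a stage game is a *global optimum* if it gives every agent its largest possible payoff. It is a *saddle point* if no agent that keeps its strategy loses when others deviate.

**Mean field reinforcement learning.** Both algorithms keep a table on $S\times A\times G$. At time $t=1,2,\dots$ they choose an index $\mu_t\in G$ and change one entry:

$$Q_{t+1}(s_t,a_t,\mu_t)=(1-\alpha_t)\,Q_t(s_t,a_t,\mu_t)+\alpha_t\,(r_t+\gamma v_t),\tag{2}$$

$$v_t=\sum_{a'}\pi_t(a'\mid s_{t+1},\mu_t)\,Q_t(s_{t+1},a',\mu_t).\tag{3}$$

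MFQ, in the form given in [1], takes $\mu_t=\bar a_t$. In [1] the policy $\pi_t$ is a Boltzmann policy. We allow any policy, and any way of choosing actions, that meets the assumptions of Section 4.

Let $\mathcal F_t$ be the history up to and including $s_t,\boldsymbol a_t,\mu_t$ and $\alpha_t$. Given $\mathcal F_t$, the reward $r_t$ has mean $r(s_t,a_t,\bar a_t)$, and $s_{t+1}$ has law $p(\cdot\mid s_t,a_t,\bar a_t)$.

We call $Q_t(\cdot,\cdot,\nu)$ the *slice* at $\nu$. An update reads only the slice to which it writes. The natural comparison is therefore the table $Q^{MF}$ defined by

$$Q^{MF}(s,a,\nu)=r(s,a,\nu)+\gamma\sum_{s'}p(s'\mid s,a,\nu)\,V(s',\nu),\qquad V(s,\nu)=\max_a Q^{MF}(s,a,\nu).\tag{4}$$

The right side is a $\gamma$-contraction of the table, so Eq. 4 has a unique solution.

**Martingales.** We use one textbook convergence theorem [5, Theorem 2.17]. If $\xi_t$ is integrable and $\mathcal F_{t+1}$-measurable, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$, then

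$$\sum_t\xi_t\ \text{ converges w.p.1 on the event }\ \sum_t\mathbb E[\xi_t^2\mid\mathcal F_t]<\infty.\tag{5}$$

## 3 Partially Observable Mean Field Q-Learning

We consider the fixed observation radius algorithm, which is the one analysed in [1]. Following Algorithm 1 of [1], the agent initializes a positive Dirichlet parameter $\eta_0$ once. It then adds the observed action counts at every step, so that $\eta_t=\eta_{t-1}+(N-1)\bar a_t$.

Let $m_t$ be the mean of $\mathrm{Dirichlet}(\eta_t)$, and let $\theta_t$ be the average of $n$ samples from it. The analysis in [1] treats the Q-function as a finite table without saying how $\theta_t$ selects an entry. We let $\tilde a_t$ be a point of $G$ nearest to $\theta_t$. POMFQ is the update in Eqs. 2–3 with $\mu_t=\tilde a_t$, and we denote its table by $Q^{POMF}_t$.

Let $M$ and $K$ be Lipschitz constants of $Q^{MF}$ in the mean action and in the agent's own action, respectively. For $\delta\in(0,1)$, put

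$$Z=\frac{ML}{2n}\log\frac2\delta,\qquad D=Z+K\sqrt2.$$

Theorem 4 of [1] asserts that, with probability at least $\delta^{L-1}$,

$$\limsup_{t\to\infty}\,\bigl|Q^*(s_t,\boldsymbol a_t)-Q^{POMF}_t(s_t,a_t,\tilde a_t)\bigr|\le 2D.\tag{6}$$

It lists three assumptions:

- the learning rates lie in $[0,1)$;
- rewards are bounded and every action-value pair is visited infinitely often;
- every stage game has a global optimum or a saddle point as its equilibrium.

## 4 Theoretical Results

We begin with a general result about recursions. We then compare the two mean actions, compare POMFQ with $Q^{MF}$, and finally pass to the Nash Q-value. Each statement is followed by a sketch, and the complete proofs are in Appendix A.

Let $X$ be a finite set. Consider real sequences that satisfy, for every $x\in X$,

$$\Delta_{t+1}(x)=(1-\alpha_t(x))\,\Delta_t(x)+\alpha_t(x)\bigl(w_t(x)+e_t(x)\bigr),\qquad 0\le\alpha_t(x)\le1.\tag{7}$$

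**Theorem 1.** *Suppose that $(\Delta_t)$ is bounded and that, for every $x$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)w_t(x)$ converges. If $\|e_t\|\le\rho\|\Delta_t\|+c+o(1)$ with $0\le\rho<1$ and $c\ge0$, then*

$$\limsup_{t\to\infty}\|\Delta_t\|\le\frac{c}{1-\rho}.$$

*Proof (Sketch).* Adding the tail of the series $\sum\alpha_tw_t$ to $\Delta_t$ cancels the noise. What remains is an averaging recursion, which gives $\ell\le\rho\ell+c$ for $\ell=\limsup\|\Delta_t\|$. ∎

With the usual learning rate conditions and Eq. 5, the case $\rho=0$, $c=D$ gives Theorem 1 of [1] with radius $D$ in place of $2D$. It needs no monotonicity or continuity.

This would finish the proof if we accepted the estimate in [1] that the expected target is eventually within $D$ of $Q^*$. We do not use that estimate. Its derivation treats Hoeffding's failure probability as a success probability, and it replaces a norm by its square.

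Next, we state the assumptions. For a table entry $x$, let $\alpha_t(x)$ equal $\alpha_t$ if $x$ is updated at time $t$, and $0$ otherwise.

**Assumption 1.** Rewards are bounded. W.p.1, every entry $x$ of every slice that is used infinitely often satisfies $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.

**Assumption 2.** Backups are greedy in the limit: $v_t-\max_{a'}Q_t(s_{t+1},a',\mu_t)\to0$ w.p.1.

**Assumption 3.** There is a run of MFQ, with tables $\hat Q_t$ and backups $\hat v_t$, that satisfies Assumptions 1–2, uses every slice infinitely often, and has the following properties w.p.1.

(a) For each $s$, $\pi_*(s)$ is a global optimum or a saddle point of $Q^*(s)$, and every stage game $\hat Q_t(s)$ has an equilibrium of the same kind.

(b) The difference between $\hat v_t$ and the central agent's payoff at that equilibrium of $\hat Q_t(s_{t+1})$ tends to zero.

The sums in Assumption 1 are the learning rate conditions of Tsitsiklis [4]. The authors of [1] say that they adopt these conditions, and their proof uses them, although only $0\le\alpha_t<1$ is displayed. Assumption 2 is the greedy part of their Assumption 6, which they use to derive $D$.

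Assumption 3 is their equilibrium assumption in the full form of Hu and Wellman [3]: the kind of equilibrium is fixed, and its payoff is the one backed up. We use it only to prove that MFQ converges to $Q^*$, which is the fact that [1] imports from [2]. A reader who grants that fact can drop Assumption 3.

Finally, define the limiting bias of the belief,

$$b=\limsup_{t\to\infty}|m_t-\bar a_t|.$$

The proof of Theorem 2 in [1] takes the expected value of the samples to be the true mean action, so it works with $b=0$. This is a strong premise: since $m_{t+1}-m_t\to0$ and $G$ is finite, it forces $\bar a_t$ to be eventually constant. We allow any value of $b$.

**Theorem 2.** *For every $n\ge1$, w.p.1, $\theta_t-m_t\to0$ and $\limsup_t|\tilde a_t-\bar a_t|\le2b$.*

*Proof (Sketch).* The Dirichlet parameter has total mass at least $t$, so the fourth central moments of its samples are summable. Rounding at most doubles the error. ∎

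**Theorem 3.** *Consider Eqs. 2–3 with any indices $\mu_t$, under Assumptions 1–2, and let $\varepsilon=\limsup_t|\mu_t-\bar a_t|$. W.p.1, every slice $\nu$ that is used infinitely often satisfies*

$$\limsup_{t\to\infty}\|Q_t(\cdot,\cdot,\nu)-Q^{MF}(\cdot,\cdot,\nu)\|\le\frac{1+\gamma}{1-\gamma}\,M\varepsilon,\tag{8}$$

*and along the trajectory,*

$$\limsup_{t\to\infty}|Q_t(s_t,a_t,\mu_t)-Q^{MF}(s_t,a_t,\bar a_t)|\le\frac{2M\varepsilon}{1-\gamma}.\tag{9}$$

*Proof (Sketch).* Apply Theorem 1 to one slice, with $\rho=\gamma$ and $c=(1+\gamma)M\varepsilon$. ∎

The case $\varepsilon=0$ shows that $Q^{MF}$ is the limit of MFQ. In particular, Lipschitz constants for the MFQ tables are also Lipschitz constants for $Q^{MF}$. We now state the main result.

**Theorem 4.** *Suppose that the POMFQ run satisfies Assumptions 1–2 and that Assumption 3 holds. Then, for every $n\ge1$, w.p.1,*

$$\limsup_{t\to\infty}\,\bigl|Q^*(s_t,\boldsymbol a_t)-Q^{POMF}_t(s_t,a_t,\tilde a_t)\bigr|\le\frac{4Mb}{1-\gamma}.$$

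*Hence Eq. 6 holds w.p.1 on the event $2Mb\le(1-\gamma)D$. In the setting $b=0$ of [1], the error tends to zero w.p.1, and Eq. 6 holds for every $\delta$.*

*Proof (Sketch).* The equilibrium payoff is a maximum or a max-min, so it is nonexpansive in the table. Theorem 1 then gives $Q^{MF}=Q^*$, and Theorems 2 and 3 give the bound. ∎

The number of samples $n$ does not appear in this bound. The limiting error is controlled by the bias of the belief, which further sampling cannot remove.

## 5 Counterexamples

The choice $\alpha_t\equiv0$ meets the learning rate condition displayed in [1] and leaves any initial table unchanged, so that condition must be strengthened. This section shows that Eq. 6 can still fail with proper learning rates.

Both games below have one state, two actions, any odd $N\ge3$, and rewards in $[0,1]$. We take $\gamma=0.95$, $\alpha_t=1/(t+1)$, and initial entries in $[0,20]$. All tables then stay in $[0,20]$, so $M=20N$ is a Lipschitz constant for each of them, and $Z\to0$ as $n\to\infty$. Agents act independently and uniformly at random, which is the Boltzmann policy with parameter $0$. Every joint action occurs infinitely often.

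In both games, $r_t$ is independent of $a_t$ and of the past, with some mean $q$. By the law of large numbers and Theorem 2, w.p.1, $\tilde a_t=\nu:=(\tfrac12,\tfrac12)$ from some time on. From that time, Eq. 7 holds with

$$\Delta_t(a)=Q^{POMF}_t(a,\nu)-20q,\qquad w_t=r_t-q,\qquad e_t=\gamma(v_t-20q).$$

The series $\sum_t\alpha_t\mathbf 1\{a_t=a\}w_t$ converges by Eq. 5, applied to the history that contains $a_t$ but not the others' current actions. Also $|e_t|\le\gamma\|\Delta_t\|$. Theorem 1 gives

$$Q^{POMF}_t(a,\nu)\to20q\quad\text{w.p.1, for both actions }a.\tag{10}$$

The two actions are tied in the limit, so the POMFQ run satisfies Assumption 2 as well as Assumption 1.

**Majority game: the bias must be controlled.** An agent earns $1$ if at least half of the others choose its action, and $0$ otherwise. Unanimous play is a global optimum, and $Q^{MF}=Q^*=r+19$. An MFQ run with greedy backups that starts at this table never changes it, so Assumption 3 holds.

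Here $K\sqrt2=1$, so $2D<3$ for large $n$. However, $q\le\tfrac34$, so the limit in Eq. 10 is at most $15$, while $Q^*\ge19$. W.p.1 the error exceeds $2D$ at all large times.

**Public good game: the existence of a global optimum is not enough.** An agent earns the fraction $y$ of the others who choose the first action. Then $Q^{MF}=20y$ and $K=0$, so $2D\to0$ as $n\to\infty$. Every Nash Q-value has the form $y+C$ for a constant $C$.

Give the agents the perfect estimate $\mu_t=\bar a_t$ and start them at $Q^{MF}$. Every entry is visited infinitely often and none changes. In every stage game, unanimous choice of the first action is a global optimum. Yet $y=0$ and $y=1$ both recur, so the error $|19y-C|$ has upper limit at least $9.5$, whichever equilibrium is chosen.

With the Dirichlet estimate instead, Eq. 10 gives the limit $10$. The error then has upper limit at least $\tfrac12$, again for every equilibrium.

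## 6 Related Work

Hu and Wellman [3] proved the convergence of Nash Q-learning, after Bowling [6] had shown that an earlier form of their assumption was insufficient. The nonexpansiveness used in Theorem 4 is theirs, and the description of the two equilibrium values as a maximum and a max-min follows Littman [7]. Yang et al. [2] carried this approach to mean field learning. Their backup averages over the next mean action, whereas Eq. 3, taken from [1], does not. Our examples concern Eq. 3 only. The only later treatment of the $2D$ bound that we know is by Yang, Liu and Zhou [8], who reuse the argument of [1] for a graph attention estimator.

Theorem 1 uses standard ideas, and we do not claim them as new. Recursions of this form go back to Tsitsiklis [4] and Jaakkola et al. [9]. Measuring the noise at the fixed point is in the spirit of Szepesvári and Littman [10], and absorbing a convergent noise series into the iterate is a familiar device in stochastic approximation. Belomestny et al. [11, Lemma 2] give a closely related argument for the case $c=0$. A version with constant bias, based on [9], is stated in [12, Lemma 2]. Q-functions with the population held fixed, as in Eq. 4, are common in learning for mean field games [13].

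What we add is the reduction of the POMFQ bound to this one recursion, the observation that the sampling error vanishes, and the counterexamples.

## 7 Conclusion

Under the premises used in its original proof, the Nash bound for POMFQ follows from one deterministic recursion and a fourth moment estimate, and the error tends to zero w.p.1. Without those premises the bound can fail. Our analysis covers finite tables and accumulated counts. Theorem 3 applies to any estimator of the mean action, so a natural next step is to bound $\varepsilon$ for beliefs that forget old observations.

## Appendix A: Proofs of the Theorems

**Proof of Theorem 1.** Let $\ell=\limsup_t\|\Delta_t\|<\infty$ and take any $h>\rho\ell+c$. Fix $x$ and omit it from the notation. The tails $R_t=\sum_{u\ge t}\alpha_uw_u$ tend to zero. Since $R_{t+1}=R_t-\alpha_tw_t$, Eq. 7 shows that $Y_t=\Delta_t+R_t$ satisfies

$$Y_{t+1}=(1-\alpha_t)Y_t+\alpha_t(e_t+R_t).$$

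From some time $T$ on we have $|e_t+R_t|\le h$, and hence

$$|Y_{t+1}|-h\le(1-\alpha_t)\,(|Y_t|-h).$$

Because $\sum_t\alpha_t=\infty$, we have $\prod_{t\ge T}(1-\alpha_t)=0$. Therefore $\limsup_t|\Delta_t(x)|=\limsup_t|Y_t|\le h$. As $X$ is finite, $\ell\le h$. Letting $h$ decrease to $\rho\ell+c$ gives $\ell\le c/(1-\rho)$. ∎

**Proof of Theorem 2.** Given $\eta_t$, one coordinate of one sample has a Beta distribution whose parameters sum to some $k\ge t$. Let $m$ be its mean, and put $z=m(1-m)\le\frac14$. The fourth central moment of this distribution is

$$\frac{3z\,\bigl(z(k-6)+2\bigr)}{(k+1)(k+2)(k+3)}\le\frac1{(k+1)(k+2)}\le\frac1{t^2}.$$

The sum over $t$ of the fourth powers of the deviations thus has finite expectation, so the deviations tend to zero w.p.1. There are $n$ samples and $L$ coordinates, so $\theta_t-m_t\to0$ w.p.1.

Since $\bar a_t\in G$, the choice of $\tilde a_t$ gives $|\tilde a_t-\theta_t|\le|\bar a_t-\theta_t|$. Hence

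$$|\tilde a_t-\bar a_t|\le2|\theta_t-\bar a_t|\le2|m_t-\bar a_t|+o(1).\qquad∎$$

**Proof of Theorem 3.** If $|r_t|\le r_{\max}$, induction on Eq. 2 gives $\|Q_t\|\le\max\{\|Q_1\|,\,r_{\max}/(1-\gamma)\}$. Put

$$w_t=r_t+\gamma V(s_{t+1},\bar a_t)-Q^{MF}(s_t,a_t,\bar a_t).$$

This sequence is bounded, and $\mathbb E[w_t\mid\mathcal F_t]=0$ by Eq. 4. By Eq. 5 and Assumption 1, w.p.1, $\sum_t\alpha_t(x)w_t$ converges for every entry $x$ of every slice that is used infinitely often. Fix an outcome for which this and Assumptions 1–2 hold, and fix such a slice $\nu$.

The error $\Delta_t=Q_t(\cdot,\cdot,\nu)-Q^{MF}(\cdot,\cdot,\nu)$ obeys Eq. 7 on $X=S\times A$, with the same $w_t$ and $e_t$ for all entries. When $\mu_t\ne\nu$ the slice is not updated, and we set $e_t=0$. When $\mu_t=\nu$,

$$e_t=\bigl[Q^{MF}(s_t,a_t,\bar a_t)-Q^{MF}(s_t,a_t,\nu)\bigr]+\gamma\bigl[V(s_{t+1},\nu)-V(s_{t+1},\bar a_t)\bigr]+\gamma\bigl[v_t-V(s_{t+1},\nu)\bigr].$$

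Taking a maximum over actions is nonexpansive. So each of the first two brackets has absolute value at most $M|\mu_t-\bar a_t|$, and by Assumption 2 the third has absolute value at most $\|\Delta_t\|+o(1)$. Thus

$$|e_t|\le\gamma\|\Delta_t\|+(1+\gamma)M\varepsilon+o(1),$$

and Theorem 1 gives Eq. 8.

Since $G$ is finite, from some time on every $\mu_t$ indexes a slice that is used infinitely often. Adding the bound $|Q^{MF}(s_t,a_t,\mu_t)-Q^{MF}(s_t,a_t,\bar a_t)|\le M\varepsilon+o(1)$ to Eq. 8 gives Eq. 9. ∎

**Proof of Theorem 4.** Let $f(a,\nu)$ be the central agent's payoff in a stage game. At a global optimum the agent receives $\max_{a,\nu}f(a,\nu)$. At a saddle point it receives $\max_\sigma\min_\nu\sum_a\sigma(a)f(a,\nu)$, where $\sigma$ ranges over its mixed actions. Indeed, its equilibrium strategy guarantees the equilibrium payoff, and no strategy earns more against the others' equilibrium strategies. Both expressions change by at most $\|f-f'\|$ when $f$ is replaced by $f'$.

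Consider the MFQ run of Assumption 3. The error $\Delta_t=\hat Q_t-Q^*$ is bounded and obeys Eq. 7 on $X=S\times A\times G$, with

$$w_t=r_t+\gamma v^*(s_{t+1})-Q^*(s_t,a_t,\bar a_t),\qquad e_t=\gamma\bigl(\hat v_t-v^*(s_{t+1})\bigr).$$

The sequence $w_t$ is bounded and has conditional mean zero by Eq. 1, so each series $\sum_t\alpha_t(x)w_t$ converges w.p.1 by Eq. 5. Assumption 3 and the previous paragraph give $|e_t|\le\gamma\|\Delta_t\|+o(1)$. Theorem 1 with $c=0$ now gives $\hat Q_t\to Q^*$. Eq. 8 with $\varepsilon=0$ gives $\hat Q_t\to Q^{MF}$. Hence $Q^{MF}=Q^*$.

For the POMFQ run, Theorem 2 gives $\varepsilon\le2b$ w.p.1. Substituting this and $Q^{MF}=Q^*$ into Eq. 9 proves the theorem. ∎
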